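# The Price of Local Verification in Accelerated Speculative Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative Sampling (SpS) judges each drafted token from a single next-token distribution of the target model. The Accelerated Speculative Sampling (ASpS) of Hu and Huang accepts more tokens by weighing all these distributions together. We determine how much of this coordination can be removed. Suppose that the target is split among $k$ verifiers, each verifier names a place to cut the current draft, and the earliest cut wins. At most $b\le k$ verifiers, selected before the forward pass, may first disclose their probabilities. For responses of bounded length and one sampled draft per step, we prove that the best worst-case slowdown relative to ASpS, in expected steps, is $\Theta(k/(b+1))$. The lower bound covers every exact decoder in this model, including decoders with memory. The upper bound holds for every target and reference. For $b=0$ we also find the exact one-step optimum among sub-samplers that always accept a perfect reference: each verifier runs ASpS by itself. SpS and ASpS are the two extreme cases of this rule.

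## 1. Introduction

A large language model (LLM) normally spends one forward pass on each token. Speculative Sampling (Chen et al., 2023; Leviathan et al., 2023) lets a cheap reference model draft several tokens, which the target model checks in one pass without changing the output distribution. Hu & Huang (2024) showed that checking the tokens one at a time is wasteful. Their ASpS algorithm lets a later token, which the target favors, make up for an earlier one that it does not.

This gain gives up a property of SpS. In SpS, each position can be tested by whoever holds the target distribution there, and only the first failure has to be reported. ASpS combines probabilities from all positions. The difference matters when positions are spread over devices, or when several privately held models take turns writing one text. We ask whether ASpS can be improved so that it keeps its speed and needs little coordination.

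In Section 2 we recall ASpS, and in Section 3 we show on a small example what is lost when its computation is split.

In Section 4 we define Local ASpS, in which $k$ verifiers run ASpS separately on the same draft. Their decisions are dependent, because each looks ahead in that draft. The earliest cut nevertheless gives an exact sampler. The reason is a martingale property of Hu and Huang's recursion.

In Section 5 we let $b$ verifiers share their probabilities in each step. We prove that a slowdown of order $k/(b+1)$ is unavoidable, and we construct a decoder that attains it. Merging $b$ fixed verifiers would still leave $k-b+1$ parties, so the construction has to change the group over time.

The main text states the results, and Appendices A to C contain the complete proofs. Our contributions are the following.

- We prove that Local ASpS is a sub-sampler. It maximizes the acceptance probability of every prefix among non-communicating sub-samplers that always accept when target and reference agree.
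- We construct targets on which every exact decoder in our model is slower than ASpS by a factor $\Omega(k/(b+1))$.
- We give an exact decoder whose slowdown is $O(k/(b+1))$ on every finite tree, for every pair of models and every draft length.

## 2. Background

Responses are the leaves of a finite tree whose root is the empty path $\varepsilon$. Each internal node $\sigma$ has a target distribution $P(\cdot|\sigma)$ and a reference distribution $Q(\cdot|\sigma)$ on its children. We call these distributions *rows*, and write $P(\sigma)$ and $Q(\sigma)$ for path probabilities.

A *step* starts at the prefix committed so far. It samples a draft $x=x_{1:m}$ from $Q$, stopping after $n$ tokens or at a leaf. It outputs $x_{1:\tau}$ for some $\tau\le m$, followed by one more token unless $x_{1:\tau}$ is a leaf. Within a step, paths are written relative to its starting prefix.

A distribution $P'$ on paths is a *sub-distribution* of $P$ if, at every node $\sigma$ in both supports, $P'(a|\sigma)=cP(a|\sigma)$ for some $c\in[0,1]$ and all children $a$. This implies $P'(\sigma)\le P(\sigma)$ for all $\sigma$ (Hu & Huang, 2024, Definition 4.9 and Theorem 4.10). A *sub-sampler* is a step whose output is a sub-distribution of the target.

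Unrolling the recursion that defines ASpS gives the following form. Let $w(\varepsilon)=1$ and

$$
w(\sigma a)=\min\Big\{1,\frac{w(\sigma)P(a|\sigma)}{Q(a|\sigma)}\Big\},\qquad
\rho(a;\sigma)=\big(w(\sigma)P(a|\sigma)-Q(a|\sigma)\big)_+,
$$

$$
\Delta(\sigma)=\sum_a\big(Q(a|\sigma)-w(\sigma)P(a|\sigma)\big)_+,\qquad
g(a;\sigma)=\frac{1-w(\sigma a)}{\Delta(\sigma)}.
$$

We set $g=1$ if $\Delta=0$. The functions $w$ and $g$ are needed only on paths of positive reference probability. Put $G(t)=\prod_{s=t}^{m-1}g(x_{s+1};x_{1:s})$.

For $t<m$, ASpS *cuts* at $x_{1:t}$ and appends $a$ with probability $\rho(a;x_{1:t})G(t)$. With the remaining probability $w(x)$, it accepts the whole draft and, unless $x$ is a leaf, appends a token from $P(\cdot|x)$.

## 3. Preliminary

We use the two-token models of Sun et al. (2025), where $Q(0)=2/3$ and $P(0)=1/3$ in every context. Table 1 shows the probability of accepting a whole draft of length three. In the middle rule, one verifier runs ASpS on positions 1 and 3, while another runs it on position 2.

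| Draft | 000 | 001 | 010 | 011 | 100 | 101 | 110 | 111 | Mean under $Q$ |
|---|---|---|---|---|---|---|---|---|---|
| One verifier (ASpS) | 1/8 | 1/2 | 1/2 | 1 | 1/4 | 1 | 1/2 | 1 | 12/27 |
| Two verifiers | 1/8 | 1/2 | 1/4 | 1 | 1/4 | 1/2 | 1/2 | 1 | 10/27 |
| Three verifiers (SpS) | 1/8 | 1/4 | 1/4 | 1/2 | 1/4 | 1/2 | 1/2 | 1 | 8/27 |

*Table 1. Acceptance probabilities under three ways of splitting the target.*

On the draft 101, ASpS uses the last token to make up for the middle one. With two verifiers, the owner of the middle position does not know that the last token is favored. The next two sections quantify this loss.

## 4. Local Accelerated Speculative Sampling

### 4.1. Split Targets and Pooled Decoders

**Definition 4.1 (Split Target).** An owner map assigns one of $k$ verifiers to each internal node. The tree, the owner map, $Q$ and $n$ are public. The target is known only through forward passes.

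**Definition 4.2 (Pooled Decoder).** A *$b$-pooled decoder*, where $0\le b\le k$, repeats the following step until it reaches a leaf.

1. A fresh draft is sampled and published. A *pool* of at most $b$ verifiers is selected using public information.
2. Each verifier receives the target rows at the nodes it owns along the draft, including the endpoints. The rows of the pool are published.
3. Each verifier $i$ names $\tau_i\in\{0,\dots,m\}$, using its own rows and public information. Let $\tau=\min_i\tau_i$.
4. The verifiers may now communicate freely. They commit $x_{1:\tau}$ and, unless it is a leaf, one more token.

Memory, shared randomness and private randomness are allowed. The decoder is *exact* if its response has law $P$ for every target $P$. We write $R$ for its expected number of steps.

SpS is $0$-pooled and ASpS is $k$-pooled. The free communication in item 4 strengthens our lower bound. Our algorithms use it only to announce one token and a flag.

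### 4.2. The Earliest Cut and Its Optimality

**Definition 4.3 (Local ASpS).** Let $P_i$ have the rows of $P$ at the nodes of verifier $i$, and the rows of $Q$ elsewhere. Verifier $i$ runs ASpS for $P_i$ on the common draft, with its own coins. The earliest cut is used, together with its appended token. If nobody cuts, the owner of the last node supplies the extra token.

Let $w_i$ denote the weight $w$ computed for $P_i$, and put $W(\sigma)=\prod_iw_i(\sigma)$.

**Theorem 4.4 (Exactness).** *Local ASpS is a sub-sampler, and repeating it gives an exact $0$-pooled decoder. Given that the draft begins with $\sigma$, the probability that $\tau\ge|\sigma|$ is $W(\sigma)$.*

With one verifier this is ASpS. With a different verifier at every depth it is SpS.

**Theorem 4.5 (Optimality).** *Consider a $0$-pooled step that is a sub-sampler for every target and almost surely accepts the whole draft when $P=Q$. For every target and every possible draft prefix $\sigma$,*
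$$\Pr[\tau\ge|\sigma|\mid\text{the draft begins with }\sigma]\le W(\sigma).$$
*This holds even if each verifier knows its own rows on the entire tree.*

For independent tokens we can evaluate this optimum.

**Theorem 4.6.** *Let $Q$ generate uniform signs, let $P$ generate independent signs of mean $\delta$, and let the verifiers own the depths in rotation. Let $\ell_k(\delta)$ be the expected output length of the first step of Local ASpS, in the limit of unbounded draft and response length. Then*
$$\lim_{\delta\to0}\frac{\ell_1(\delta)}{\ell_k(\delta)}=\Big(\frac2\pi+o(1)\Big)k\qquad(k\to\infty).$$

To treat arbitrary models, let $Z$ be a response drawn from $P$, and define
$$
H(\sigma)=1-\sum_a\sqrt{P(a|\sigma)Q(a|\sigma)},\qquad
\mathcal H=\mathbb E\sum_{\sigma<Z}H(\sigma),\qquad
B=\mathbb E\Big\lceil\frac{|Z|}{n+1}\Big\rceil .
$$
Here $H$ is the squared Hellinger distance, and $\sigma<Z$ ranges over proper prefixes of $Z$.

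**Theorem 4.7 (Number of Steps).** *For every split target,*
$$R_{\rm ASpS}\ge\max\{B,\mathcal H\},\qquad R_{\rm Local}\le2B+18k\mathcal H .$$

## 5. The Value of Pooling

### 5.1. A Lower Bound for All Exact Decoders

Theorem 4.5 concerns a single step of a sub-sampler. A decoder with memory can make a biased step and repair the bias later. The next theorem allows this, and makes no assumption about behavior at $P=Q$.

**Theorem 5.1 (Lower Bound).** *There are absolute constants $C$ and $k_0$ with the following property. For all $k\ge k_0$ and $0\le b\le k$, there is a draft length $n$ such that, for every $N\ge n$, some tree of depth $N$, reference and owner map admit a finite family of targets on which:*

1. *ASpS has $R_{\rm ASpS}\le C(b+1)N/k^2$ for every target in the family;*
2. *every exact $b$-pooled decoder has $R\ge N/k$ on average over the family.*

For $b=0$, SpS takes $O(N/k)$ steps on this family. So ASpS gains a factor of order $k$ over SpS there, while no exact decoder without pooling gains more than a constant.

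### 5.2. Constructing a Matching Decoder

Let $b\ge1$ and $\eta=b/(4k)$. The construction is based on the identity
$$P=(1-\alpha)Q+\alpha\Big(Q+\frac{P-Q}{\alpha}\Big),\qquad\alpha\in[\eta,2\eta].$$
A verifier is usually *asleep* and follows the reference. With probability $\alpha$ it is *awake* and follows an exaggerated target. Few verifiers are awake at once, so they can form the pool. The exaggerated row may have negative entries, and the conditional probability of being awake drifts as tokens are emitted. Clipping resolves both problems.

**Definition 5.2 (Lifted Target).** Each verifier keeps a number $y_i(\sigma)$ throughout the response. It starts at $1-3\eta/2$ and changes only at that verifier's nodes. Initially the verifiers are asleep independently with this probability, using public coins.

At a node $\sigma$, write $p_a=P(a|\sigma)$ and $q_a=Q(a|\sigma)$. Let $y$ be the owner's number and $\alpha=1-y$. After token $a$, the number becomes the point $y'_a$ of $[1-2\eta,1-\eta]$ nearest to $yq_a/p_a$, with $y'_a=y$ if $p_a=0$. Put
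$$u_a=\min\{yq_a,\,y'_ap_a\},\qquad f_a=(1-y'_a)p_a,\qquad z=1-\sum_au_a .$$

The owner emits the *plain* token $a$ with probability $u_a/y$ if asleep, and $f_a/z$ if awake. A plain token changes no modes. With the remaining probability the owner emits a *flagged* token, drawn in proportion to the weights
$$y'_ap_a-u_a\ \text{ for }(a,\mathrm{sleep}),\qquad(1-\alpha/z)f_a\ \text{ for }(a,\mathrm{wake}).$$
The flag sets the owner's new mode. The lifted reference emits only plain tokens, according to $Q$.

*Pooled ASpS* applies Local ASpS to the lifted models. At the start of each step it merges the first $b$ awake verifiers, or all of them if there are fewer, into one verifier. Flags are removed from the final response.

**Theorem 5.3 (Upper Bound).** *For $1\le b\le k$, Pooled ASpS is an exact $b$-pooled decoder, and for every split target*
$$R\le2B+864\,\frac kb\,\mathcal H .$$

Let $\kappa(k,b)$ be the infimum of the factors $\kappa$ with this property: for every finite tree, reference, owner map and draft length, some exact $b$-pooled decoder satisfies $R\le\kappa R_{\rm ASpS}$ for all targets.

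**Theorem 5.4.** *Uniformly in $k\ge1$ and $0\le b\le k$,*
$$\kappa(k,b)=\Theta\Big(\frac{k}{b+1}\Big).$$

## 6. Implementation

**Algorithm 1** One step of Pooled ASpS

```
Input: committed prefix, public modes, each verifier's number y
sample a draft x from the reference
pool   <- the first min(b, number awake) awake verifiers
groups <- the pool, and every other verifier by itself
for each group, in parallel:
    obtain its target rows along x
    compute its numbers y and its lifted rows along x
    run ASpS with these rows, and reference rows elsewhere
    report the position of its cut, if any
if some group cuts:
    commit x up to the earliest cut, then that group's token and flag
else:
    commit x and, unless x is a leaf, a token from the last lifted row
update the modes and the numbers y along the committed tokens
```

For vocabulary $\Sigma$, a step takes $O(n|\Sigma|+k)$ arithmetic operations in total, since a verifier does no work at nodes it does not own. Our results count forward passes. We have not optimized the constants or measured running times.

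## 7. Related Works

### 7.1. Optimal Verification

Block verification (Sun et al., 2025) has the same acceptance weights as ASpS. Sun et al. proved that it is optimal for one step among single-draft rules, and Thomas et al. (2026) extended this to rules that see off-path probabilities. These results give the case $k=1$ of Theorem 4.5, and inequality (3) below is the constraint behind them. Yin et al. (2024) expressed the number of SpS rejections through total variation distances and proved SpS optimal among token-wise rejection rules. In all these works a single verifier holds the target.

### 7.2. Sampling with Limited Communication

Daliri et al. (2024) restrict communication between the drafter and the target. We instead restrict it between parts of the target. Such split targets occur in collaborative decoding (Shen et al., 2024).

The closest earlier results concern protocol compression. Barak et al. (2013) sample paths of a protocol tree from shared randomness and let the players correct them. Kol et al. (2017) showed that a $k$-party protocol with information cost $I$ can be compressed to $\tilde O(kI)$ bits, and that $\tilde\Omega(kI)$ bits can be necessary. A linear loss in $k$ therefore has a precedent. Those results count bits, allow error and hide logarithmic factors. Ours count drafts for exact sampling, are tight up to absolute constants, and determine the dependence on the pool size.

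The sleeping verifiers resemble the dark data points of Firefly Monte Carlo (Maclaurin & Adams, 2014), whose auxiliary variables let an exact Markov chain consult few likelihood factors. The use of accumulated Hellinger distances to control likelihood ratios is classical (Jacod & Shiryaev, 2003).

## 8. Conclusion

The speed of ASpS depends on combining target probabilities across positions. In our model, splitting them among $k$ verifiers costs a worst-case factor of order $k$, and pooling $b$ verifiers per step recovers a factor of order $b+1$. Staying within a constant factor of ASpS therefore requires pooling a constant fraction of the verifiers.

The lower bound assumes that the pool is selected before the forward pass and that each step commits a prefix of its own draft. We leave open adaptive selection within a step, as well as the leading constant of $\kappa(k,b)$.

## Impact Statement

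This is a theoretical study. The algorithms preserve the distribution of the generated text.

## A. Local Accelerated Speculative Sampling

A step *visits* $\sigma$ if $\sigma$ is a proper prefix of its output. For an internal node, this means that the draft begins with $\sigma$ and $\tau\ge|\sigma|$. Every proper prefix of the final response is visited by exactly one step. We write $o$ for the owner of the node under discussion. A subscript $i$ marks a quantity of Section 2 computed for $P_i$.

### A.1. Exactness and Optimality

*Proof of Theorem 4.4.* The definitions give
$$\Delta_i(\sigma)=1-w_i(\sigma)+\sum_a\rho_i(a;\sigma),\qquad\Delta_i(\sigma)g_i(a;\sigma)=1-w_i(\sigma a).$$
The second identity also holds when $\Delta_i=0$, since then $w_i=1$ and the two rows agree. Induction on $t$ yields
$$\Pr[\tau_i<t\mid x]=\big(1-w_i(x_{1:t})\big)G_i(t).\tag{1}$$

At every node, $\sum_aQ(a|\sigma)g_i(a;\sigma)=1$. At a node that $i$ does not own, $g_i=1$, $\rho_i=0$, and $w_i$ is unchanged. So at each node at most one of the factors $g_i$ differs from 1, and that factor has conditional mean 1. For every set $J$ of verifiers, it follows that
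$$\mathbb E\Big[\prod_{i\in J}G_i(t)\,\Big|\,x_{1:t}\Big]=1.\tag{2}$$

The verifiers are independent given $x$. Condition on $x_{1:t}=\sigma$, use (1), expand the products, and apply (2). This gives
$$\Pr[\tau\ge t]=\mathbb E\prod_i\big(1-(1-w_i(\sigma))G_i(t)\big)=W(\sigma).$$
For internal $\sigma$ with $t<n$, it also gives
$$\Pr[\text{the step cuts at }\sigma\text{ and appends }a]=\rho_o(a;\sigma)\prod_{i\ne o}w_i(\sigma).$$

Now $Q(a|\sigma)w_o(\sigma a)+\rho_o(a;\sigma)=w_o(\sigma)P(a|\sigma)$. Dividing by $W(\sigma)$, we obtain a sequential description of the step.

> **(S)** Given that the step visits $\sigma$, its next token $a$ has law $P(\cdot|\sigma)$. If $|\sigma|<n$, then given $a$, this token ends the step by a cut with probability $\big(1-\frac{Q(a|\sigma)}{w_o(\sigma)P(a|\sigma)}\big)_+$.

For $|\sigma|=n$, the first sentence holds by construction. Thus the output is a sub-distribution. Steps use fresh randomness, so every token of the response has the correct conditional law. ∎

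*Proof of Theorem 4.5.* Let $P_J$ have the rows of $P$ at nodes owned by members of $J$, and the rows of $Q$ elsewhere. Let $A_J(\sigma)$ be the acceptance probability in the statement when the target is $P_J$.

The step visits an internal node $\sigma$ with probability $Q(\sigma)A_J(\sigma)$. By the sub-distribution property, its output begins with $\sigma a$ with probability $Q(\sigma)A_J(\sigma)P_J(a|\sigma)$. This is at least $Q(\sigma a)A_J(\sigma a)$, so
$$A_J(\sigma a)\le A_J(\sigma)\frac{P_J(a|\sigma)}{Q(a|\sigma)}.\tag{3}$$

A verifier outside $J$ has the same view as when $P=Q$, so it almost surely accepts the whole draft. Run the step for $P_J$ and for $P_{J\setminus\{o\}}$ with the same draft and coins. All verifiers other than $o$ act identically in the two runs. Hence $A_J\le A_{J\setminus\{o\}}$.

We prove $A_J(\sigma)\le\prod_{i\in J}w_i(\sigma)$ for all $J$ by induction on $|\sigma|$. The claim is trivial at $\varepsilon$. If the owner $o$ of $\sigma$ is not in $J$, the claim at $\sigma a$ follows from (3). If $o\in J$, then (3) and the case just proved give
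$$
A_J(\sigma a)\le\min\Big\{A_{J\setminus\{o\}}(\sigma a),\,A_J(\sigma)\frac{P(a|\sigma)}{Q(a|\sigma)}\Big\}
\le w_o(\sigma a)\prod_{i\in J\setminus\{o\}}w_i(\sigma a).
$$
Finally, take $J$ to contain all verifiers. ∎

*Proof of Theorem 4.6.* Let $L_j$ be the likelihood ratio of one verifier's first $j$ tokens, with $L_0=1$. Its weight after $m$ tokens is $L_m/\max_{j\le m}L_j$. The mean of this weight under $Q$ is
$$a_m=\mathbb E_P\exp\big(-\max_{j\le m}\ln L_j\big),$$
which is nonincreasing in $m$. By Theorem 4.4 and independence,
$$k\sum_{m\ge1}a_m^k\le\ell_k(\delta)\le k\sum_{m\ge0}a_m^k .$$
The weight is at most $\min\{1,L_m\}\le\sqrt{L_m}$, so $a_m\le e^{-m\delta^2/8}$.

Under $P$, the increments of $\ln L$ are $O(\delta)$, with mean $(1+o(1))\delta^2/2$ and variance $(1+o(1))\delta^2$. Donsker's theorem gives
$$a_{\lfloor u/\delta^2\rfloor}\to a(u):=\mathbb E\exp\big(-\max_{s\le u}(\beta_s+s/2)\big),$$
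where $\beta$ is standard Brownian motion. By dominated convergence, $\delta^2\ell_k(\delta)\to k\int_0^\infty a(u)^kdu$.

For $k=1$, the integral is the mean time at which $\beta_s+s/2$ reaches an independent exponential level of mean 1. It therefore equals 2.

As $u\to0$, we have $a(u)=1-\sqrt{2u/\pi}+O(u)$. Together with $a(u)\le e^{-u/8}$, this gives $a(u)\le e^{-c\sqrt u}$ for some $c>0$ and all $u$. A second use of dominated convergence gives
$$k^2\int_0^\infty a(u)^kdu=\int_0^\infty a(v/k^2)^kdv\to\int_0^\infty e^{-\sqrt{2v/\pi}}dv=\pi .$$
The limiting ratio is therefore $2k/(\pi+o(1))$. ∎

### A.2. Counting Steps

**Lemma A.1.** *Let $\Gamma:[0,\infty)\to\mathbb R$ be bounded below, and suppose that $\Gamma(v)+2c\sqrt v$ is concave for some $c\ge0$. Draw $a\sim P(\cdot|\sigma)$ and put $\xi=Q(a|\sigma)/P(a|\sigma)$. Then, for every $v\ge0$,*
$$\mathbb E\,\Gamma(v\xi)\le\Gamma(v)+2c\sqrt v\,H(\sigma).$$

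*Proof.* A concave function on $[0,\infty)$ that is bounded below is nondecreasing. Apply Jensen's inequality to $\Gamma(v)+2c\sqrt v$, using $\mathbb E\xi\le1$ and $\mathbb E\sqrt\xi=1-H(\sigma)$. ∎

**Lemma A.2.** *Let $J$ be a set of at most $r$ verifiers, where $r\ge1$. In one step of Local ASpS,*
$$\Pr[\text{the step ends by a cut of a member of }J]\le\frac12+9r\,\mathbb E\sum_{\sigma\text{ visited},\ o(\sigma)\in J}H(\sigma).$$

*Proof.* Let $\theta=1/(2r)$ and $\lambda=1+\theta$. Define
$$
\Gamma(v)=\begin{cases}1-v,&v\le1,\\(\lambda-\sqrt v)^2/\theta-\theta,&1\le v\le\lambda^2,\\-\theta,&v\ge\lambda^2.\end{cases}
$$
This function is continuously differentiable and nonincreasing. The function $\Gamma(v)+2(\lambda/\theta)\sqrt v$ is linear on the middle interval and concave on the other two, so it is concave. Lemma A.1 gives, for $v\le\lambda^2$,
$$\mathbb E\,\Gamma(v\xi)\le\Gamma(v)+\frac{2\lambda^2}{\theta}H(\sigma)\le\Gamma(v)+9rH(\sigma).\tag{4}$$
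The bound extends to $v>\lambda^2$, because then $\Gamma(v\xi)\le\Gamma(\lambda^2\xi)$ and $\Gamma(v)=\Gamma(\lambda^2)$.

Fix $i\in J$ and follow $v=1/w_i$ through description (S). At a visited node of $i$ with $|\sigma|<n$, it becomes $v'=\max\{1,v\xi\}$. Given the token, the cut probability is
$$(1-v\xi)_+=\Gamma(v\xi)-\Gamma(v').$$
Sum (4) over these nodes and take expectations. The potential $\Gamma$ starts at 0 and never falls below $-\theta$. So the step ends by a cut of $i$ with probability at most $\theta+9r\,\mathbb E\sum_{\sigma\text{ visited},\,o(\sigma)=i}H(\sigma)$. Now sum over $J$. ∎

*Proof of Theorem 4.7.* A step outputs at most $n+1$ tokens, so $R_{\rm ASpS}\ge B$.

By induction, $Q(\sigma)w(\sigma)\le\min\{P(\sigma),Q(\sigma)\}$. Hence ASpS visits $\sigma$ with probability at most $\sqrt{P(\sigma)Q(\sigma)}$. Moreover,
$$\sqrt{P(\sigma)Q(\sigma)}\,H(\sigma)=\sqrt{P(\sigma)Q(\sigma)}-\sum_a\sqrt{P(\sigma a)Q(\sigma a)} .$$
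The right side telescopes over the tree to at most 1. So, from any prefix, the expected sum of $H$ over the nodes visited in one step is at most 1. Summing over steps gives $\mathcal H\le R_{\rm ASpS}$.

A step of Local ASpS without a cut outputs $n+1$ tokens or reaches a leaf. The expected number of such steps is at most $B$. Lemma A.2 with $r=k$, summed over steps, gives $R\le B+R/2+9k\mathcal H$. ∎

## B. The Lower Bound

### B.1. The Targets and a Test Statistic

Let $C_1$ be the absolute constant of Lemma B.2 below, which does not depend on $\delta$. Set
$$\delta=\frac{4C_1\sqrt{b+1}}{k},\qquad n=\lceil\delta^{-2}\rceil .$$
Choose $k_0\ge2$ so that $\delta\le1/2$ whenever $k\ge k_0$ and $b\le k$. Then $n\le\delta^{-4}$.

The tree is complete of depth $N$, with vocabulary $\Sigma=\{-1,1\}\times[N^2]$. The reference is uniform, and the verifiers own the depths in rotation. For an assignment $s$ of a sign to every internal node, define
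$$P_s\big((\zeta,h)\mid\sigma\big)=\frac{1+\delta s(\sigma)\zeta}{|\Sigma|}.$$
The coordinate $h$ serves to keep new drafts away from nodes already seen. The *score* of the token $(\zeta,h)$ at $\sigma$ is $s(\sigma)\zeta$. Under every $P_s$, the scores are independent signs of mean $\delta$.

The sum of the scores is too weak a test, because a verifier can change it greatly by rejecting rare long runs of negative scores. We therefore truncate it at all scales.

Let $Y_1,Y_2,\dots$ be the scores at one verifier's nodes along a path. Define $M(0)=0$ and $M(c)=M(c-1)+I_cY_c$. Here $I_c=1$ if
$$|M(c-1)-M(c-d)|\le4d^{3/4}\quad\text{for all }1\le d\le\min\{c,n\},$$
and $I_c=0$ otherwise. Let $\Phi(\sigma)$ be the sum, over all verifiers, of the value of $M$ at the end of the path $\sigma$.

**Lemma B.1.** *On every path, $|M(c)-M(c-d)|\le5d^{3/4}$ for $0\le d\le\min\{c,n\}$. If $Z\sim P_s$, then $\mathbb E\Phi(Z)\ge\delta N/2$.*

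*Proof.* The first claim follows by induction on $c$. Let $d\ge1$. If $I_c=1$, the difference is at most $4d^{3/4}+1$. If $I_c=0$, it is at most $5(d-1)^{3/4}$.

For the second claim, write $I_jY_j=I_j(Y_j-\delta)+\delta I_j$. Over at most $d\le n$ terms, the second parts add up to at most $\delta d\le d^{3/4}$. The first parts are martingale differences, each lying in an interval of length 2. The Azuma–Hoeffding inequality and a union bound give
$$\Pr[I_c=0]\le\sum_{d\ge1}2e^{-9\sqrt d/2}<\frac12 .$$
Hence $\mathbb E[I_cY_c]=\delta\Pr[I_c=1]\ge\delta/2$ for each of the $N$ tokens. ∎

### B.2. The Gain in One Step

**Lemma B.2.** *There is an absolute constant $C_1$ such that the following holds when $s$ is uniformly random. For any step of a $b$-pooled decoder, conditionally on all earlier drafts, rows and coins, the expected increase in $\Phi$ of the committed prefix is at most*
$$C_1\sqrt{b+1}\,\big(1+\mathbb E\tau/k\big).$$

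*Proof.* **Fresh scores.** There have been fewer than $N$ earlier drafts, and each passed through at most one child of the current prefix. So the new draft enters a previously seen child with probability at most $1/(2N)$. The increase in $\Phi$ never exceeds $N$, so this event contributes at most $1/2$.

Otherwise, all nodes of the draft after its starting node are new. Condition on the draft, on all coins, and on the sign at the starting node. The pool is now fixed. The signs at the new nodes are independent and uniform, and so are the scores of draft tokens $2,\dots,m$.

Let $F_i(t)$ be the change in verifier $i$'s value of $M$ caused by draft tokens $2,\dots,\min\{t,m\}$. This is a martingale started at 0, and it depends only on the new signs of verifier $i$. The first draft token and the appended token each change $\Phi$ by at most 1. So the increase is at most $2+\sum_iF_i(\tau)$.

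**Verifiers in the pool.** Suppose $b\ge1$. Let $S_c$ be the sum of $F_i$ over the pool after $c$ of the pool's tokens. For $\gamma>0$, the process $\exp(2\gamma S_c-2\gamma^2c)$ is a supermartingale, since $\cosh2\gamma\le e^{2\gamma^2}$. The maximal inequality gives $\Pr[\sup_c(S_c-\gamma c)\ge v]\le e^{-2\gamma v}$, and hence
$$\mathbb E\sup_c(S_c-\gamma c)\le\frac1{2\gamma}.$$
The pool owns at most $b(1+\tau/k)$ of the first $\tau$ tokens. Taking $\gamma=b^{-1/2}$ bounds its contribution by $\frac32\sqrt b\,(1+\mathbb E\tau/k)$.

**The other verifiers.** Condition also on the new signs of the pool. The pairs $(\tau_i,F_i)$ are now independent. Write $\mu=\mathbb E\tau/k$ under this conditioning.

Put $T_{-1}=0$ and $T_j=2^jk$ for $j\ge0$. Decompose $F_i=\sum_{j\ge0}F_i^j$, where
$$F_i^j(t)=F_i(\min\{t,T_j\})-F_i(\min\{t,T_{j-1}\}).$$
Verifier $i$ owns at most $\min\{2^j,n\}$ draft tokens in $(T_{j-1},T_j]$. By Lemma B.1, any two values of $F_i^j$ differ by at most $K_j=5\cdot2^{3j/4}$.

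Fix $j$, and let $a_i=\Pr[\tau_i>T_{j-1}]$ and $A_j=\prod_ia_i=\Pr[\tau>T_{j-1}]$. If $A_j=0$, this scale contributes nothing. Otherwise we bound $\mathbb EF_i^j(\tau)$ in two ways, for each $i$ outside the pool.

First, $F_i^j(\tau)=0$ unless $\tau>T_{j-1}$. Therefore $\mathbb EF_i^j(\tau)\le K_jA_j$.

Second, let $\tau_{-i}=\min_{i'\ne i}\tau_{i'}$. It is independent of $F_i$, so $\mathbb EF_i^j(\tau_{-i})=0$. The values $F_i^j(\tau)$ and $F_i^j(\tau_{-i})$ can differ only if $\tau_i<\tau_{-i}$ and $\tau_{-i}>T_{j-1}$. Therefore
$$\mathbb EF_i^j(\tau)\le K_j\Big(\Pr[T_{j-1}<\tau_i<\tau_{-i}]+A_j\frac{1-a_i}{a_i}\Big).$$

The events in this last display are disjoint subsets of $\{\tau>T_{j-1}\}$. Also $\min\{1,(1-a)/a\}\le2(1-a)\le2\ln(1/a)$ for $0<a\le1$. Using the better bound for each $i$ gives
$$\sum_{i\notin\text{pool}}\mathbb EF_i^j(\tau)\le K_jA_j\Big(1+2\ln\frac1{A_j}\Big)\le16K_jA_j^{7/8},$$
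where the last step uses $\ln(1/A)\le8(A^{-1/8}-1)$.

Markov's inequality gives $A_j\le2^{1-j}(1+\mu)$ for all $j\ge0$. The sum over scales is thus at most
$$160(1+\mu)\sum_{j\ge0}2^{-j/8}\le2000(1+\mu).$$
Averaging over the conditioning and adding the contributions proves the lemma. ∎

*Proof of Theorem 5.1.* Let $\bar R$ be the expected number of steps of an exact $b$-pooled decoder, averaged over $s$. The values of $\tau$ over all steps add up to at most $N$. Exactness and Lemmas B.1 and B.2 give
$$\frac{\delta N}{2}\le\mathbb E\Phi(Z)\le C_1\sqrt{b+1}\,\Big(\bar R+\frac Nk\Big).$$
Substituting the value of $\delta$ yields $\bar R\ge N/k$.

At every node, $H=1-(\sqrt{1+\delta}+\sqrt{1-\delta})/2\le\delta^2/2$. Also $B\le2N/n\le2N\delta^2$. Theorem 4.7, applied with a single verifier, gives
$$R_{\rm ASpS}\le13N\delta^2=208\,C_1^2(b+1)N/k^2 .\qquad∎$$

For the remark after the theorem, apply (S) with a different owner at every depth. SpS then cuts at each visited node with probability at most $\delta/2$. So it takes at most $B+N\delta/2$ steps in expectation, which is $O(N/k)$ when $b=0$.

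## C. Pooled Accelerated Speculative Sampling

We use the notation of Definition 5.2 at a node $\sigma$. Define
$$
e^+=\sum_a(yq_a-y'_ap_a)_+=z-\alpha,\qquad
e^-=\sum_a(y'_ap_a-yq_a)_+=z-\sum_af_a,
$$
and put $e(\sigma)=e^++e^-$. In particular, $\sum_au_a\le y$, $\alpha\le z$ and $\sum_af_a\le z$. So the probabilities and weights in Definition 5.2 are valid.

**Lemma C.1.** *Under the lifted target, the tokens without their flags have law $P$. Given that the tokens so far form $\sigma$, the modes are independent, verifier $i$ is asleep with probability $y_i(\sigma)$, and the next token is flagged with probability at most $e(\sigma)$.*

*Proof.* We use induction on $|\sigma|$. Averaged over the owner's mode, the plain token $a$ has mass $u_a$ with the owner asleep, and mass $\alpha f_a/z$ with the owner awake. The remaining mass is
$$z-\frac\alpha z\sum_af_a=e^++\frac\alpha ze^-\le e(\sigma).$$
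This equals the total weight of the flagged tokens, so each flagged token has mass equal to its weight.

Thus token $a$ occurs with mass $y'_ap_a$ leaving the owner asleep, and with mass $f_a=(1-y'_a)p_a$ leaving it awake. The token has law $p$, and given $a$ the owner is asleep with probability $y'_a$. The transition neither reads nor changes the other modes, so independence is preserved. ∎

**Lemma C.2.** $\ \mathbb E\sum_{\sigma<Z}e(\sigma)\le9\mathcal H/\eta$.

*Proof.* Let $y_*=1-3\eta/2$. Put $\Gamma(v)=(4/\eta)(\sqrt v-\sqrt{y_*})^2$ on $[1-2\eta,1-\eta]$, and extend it by its tangent lines at the two endpoints. Then $\Gamma\ge0$ and $\Gamma(y_*)=0$. At either endpoint,
$$|\Gamma'(v)|=\frac{2}{\sqrt v\,(\sqrt v+\sqrt{y_*})}\ge1 .$$
With $\xi=q_a/p_a$, it follows that $\Gamma(y\xi)\ge\Gamma(y'_a)+|y\xi-y'_a|$.

The function $\Gamma(v)+(8/\eta)\sqrt{y_*v}$ is continuously differentiable for $v>0$. It is linear between the endpoints and concave outside them. Lemma A.1 therefore gives
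$$\mathbb E_{a\sim p}\,\Gamma(y'_a)+\sum_{a:\,p_a>0}|yq_a-y'_ap_a|\le\Gamma(y)+8H(\sigma)/\eta .$$
Tokens with $p_a=0$ add at most $\sum_{a:p_a=0}q_a\le2H(\sigma)\le H(\sigma)/\eta$ to $e(\sigma)$, since $\eta\le1/4$.

Sum along $Z$ and take expectations. Each verifier's potential starts at 0 and stays nonnegative, which proves the bound. ∎

**Lemma C.3.** *Let $\widehat H(\sigma)$ be the squared Hellinger distance between the lifted row of an awake owner and the lifted reference row. Then $2\alpha\widehat H(\sigma)\le e(\sigma)+2H(\sigma)/\eta$.*

*Proof.* Since $y$ lies in the clipping interval, $y'_ap_a$ lies between $yq_a$ and $yp_a$. So $f_a-\alpha q_a$ lies between $p_a-q_a$ and $\alpha(p_a-q_a)$. Also $\sqrt{f_a}+\sqrt{\alpha q_a}\ge\sqrt\eta\,(\sqrt{p_a}+\sqrt{q_a})$. Hence
$$\sum_a\big(\sqrt{f_a}-\sqrt{\alpha q_a}\big)^2\le\frac1\eta\sum_a\big(\sqrt{p_a}-\sqrt{q_a}\big)^2=\frac{2H(\sigma)}\eta .$$
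We have $\widehat H=1-\sum_a\sqrt{f_aq_a/z}$ and $z\ge\alpha$. Therefore
$$
2\alpha\widehat H\le2\sqrt{\alpha z}\,\widehat H\le z+\alpha-2\sum_a\sqrt{\alpha f_aq_a}
=e^-+\sum_a\big(\sqrt{f_a}-\sqrt{\alpha q_a}\big)^2 .\qquad∎
$$

*Proof of Theorem 5.3.* The modes are public, so the pool can be selected before the forward pass. A verifier computes its lifted rows from its own rows and its mode. The decoder is therefore $b$-pooled. Description (S) holds in every step, whatever grouping that step uses. So the lifted response follows the lifted target, and Lemma C.1 gives exactness.

We count three kinds of steps.

*Steps without a cut.* Their expected number is at most $B$, as in Theorem 4.7.

*Steps cut by a sleeping verifier.* Such a verifier gives the plain token $a$ probability $u_a/y\le q_a$. Its residual $\rho$ therefore vanishes on plain tokens, and its cut appends a flagged token. By Lemmas C.1 and C.2, the expected number of these steps is at most $9\mathcal H/\eta$.

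*Steps cut by an awake group.* If $U$ verifiers are awake, they form at most $r=1+(U-b)_+$ groups. Drafts contain no flags, so the modes and $r$ are the same at all nodes visited in a step. By Lemma A.2, the expected number of these steps is at most
$$\frac R2+9\,\mathbb E\sum_{\sigma<Z}r\,\mathbf 1\{\text{the owner is awake}\}\,\widehat H(\sigma).\tag{5}$$

Condition on the tokens $\sigma$ and on its owner being awake. By Lemma C.1, $U-1$ is a sum of independent indicators with total mean at most $2\eta k=b/2$. Since $(1+t)_+\le2^t$ for integers $t$,
$$\mathbb Er\le1+\mathbb E\,2^{U-1-b}\le1+e^{b/2}2^{-b}\le2 .$$
By Lemmas C.2 and C.3, the expectation in (5) is thus at most
$$\mathbb E\sum_{\sigma<Z}2\alpha\widehat H(\sigma)\le\frac{11\mathcal H}{\eta}.$$

Adding the three counts gives $R\le B+R/2+108\,\mathcal H/\eta$. Substituting $\eta=b/(4k)$ proves the theorem. ∎

*Proof of Theorem 5.4.* Theorems 4.7 and 5.3 give $\kappa(k,0)\le20k$, and $\kappa(k,b)\le866k/b$ for $b\ge1$. For $k\ge k_0$, Theorem 5.1 gives $\kappa(k,b)\ge k/(C(b+1))$. For $k<k_0$, a tree of depth one gives $\kappa(k,b)\ge1\ge k/(k_0(b+1))$. ∎
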